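# A short proof of a corrected global convergence theorem for a non-monotone filter trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu and Wang stated a two-part global convergence theorem for a non-monotone filter trust region algorithm for systems of equalities and inequalities. We show that both parts are false as printed, and derive corrected versions from one elementary inequality. We use the smoothness and boundedness assumptions of the original proof. If the filter is augmented infinitely often and the averaging weights tend to zero, the optimality residual tends to zero along all augmenting iterations. If there are finitely many augmentations and restorations and the weights stay away from one, the residuals are square summable. Examples show that none of the added conditions can simply be dropped.

**Keywords** Nonlinear systems; Trust region; Filter method; Non-monotone technique; Global convergence; Counterexample

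**AMS 2010 subject classifications** 65K05, 90C30

## 1. Introduction

We are concerned with the system

$$c_i(x)=0,\quad i\in\mathcal E,\qquad\qquad c_i(x)\le 0,\quad i\in\mathcal I, \tag{1}$$

where $c_i:\mathbb R^n\to\mathbb R$ and the finite sets $\mathcal E,\mathcal I$ are disjoint. Gu and Wang [6] recast it as

$$\min\ \Phi(x)=\frac12\sum_{i\in\mathcal I}\max\{c_i(x),0\}^2\quad\text{subject to}\quad C_{\mathcal E}(x)=0, \tag{2}$$

where $C_{\mathcal E}=(c_i)_{i\in\mathcal E}$. Their algorithm joins the filter of Fletcher and Leyffer [3] to the averaging of Zhang and Hager [11], with weights $\eta_k\in[\eta_{\min},\eta_{\max}]\subseteq[0,1]$. Let $\omega_k$ be the first order optimality residual of (2) at the $k$th iterate, and let $\mathcal A$ be the set of iterations that augment the filter. The global convergence theorem [6, Theorems 1 and 2] asserts:

- **(A)** If $\mathcal A$ is infinite, then $\omega_k\to0$ along a subsequence of $\mathcal A$.
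- **(B)** If $\mathcal A$ is finite, then $\omega_k\to0$.

These statements cannot be proved at their printed strength, because both are false. In particular, with the parameters used in the experiments of [6], the algorithm can alternate forever between two infeasible points. Under the standing assumptions of Section 3, we prove the following instead.

- Statement (A) holds, along the whole of $\mathcal A$, if $\eta_k\to0$. It also holds if $0<\eta_k\le\eta_{\max}<1$ and the constraint violation eventually stays at or below its running average. This last inequality is taken for granted in the proof of [6, Lemma 1]. For arbitrary weights, (A) holds if the filter stores actual values in place of averages.
- Statement (B) holds if $\eta_{\max}<1$ and restoration occurs finitely often. The proof in [6] uses both conditions: it divides by $1-\eta_{\max}$, and it counts restorations as augmentations.

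The argument in [6] consists of two proofs by contradiction, and for feasibility in (A) it appeals to an analogy with a lemma of Gu and Zhu [7]. We bound $\omega_k^2$ by a multiple of the larger side of the switching condition. The filter controls one side and a telescoping sum controls the other. No result from the optimization literature is invoked.

The ingredients have well-known sources. That a monotone filter forces feasibility is shown in [2, 4], and our compactness argument adapts that of Gonzaga, Karas and Vanti [5]. The telescoping sum is due to Zhang and Hager [11]. Splitting the predicted reduction into normal and tangential parts is standard [1, 6]. A different non-monotone filter is analyzed by Shen, Leyffer and Fletcher [9]. Our contribution is the short derivation, the estimate for filters built from averages, and the counterexamples.

Section 2 recalls the algorithm, Section 3 proves the convergence results, and Section 4 gives the counterexamples. The local analysis of [6] is not considered.

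**Notation.** Norms without a subscript are Euclidean. We put $\theta(x)=\|C_{\mathcal E}(x)\|_1$, $\theta_k=\theta(x_k)$, $\Phi_k=\Phi(x_k)$ and $z_k=(\theta_k,\Phi_k)$. The Jacobian of $C_{\mathcal E}$ at $x_k$ is $J_k$, the columns of $Z_k$ are a basis of its null space, and

$$\omega_k=\|Z_k^T\nabla\Phi(x_k)\|+\theta_k .$$

## 2. The non-monotone filter trust region algorithm

Let $q_k(s)=\nabla\Phi(x_k)^Ts+\frac12s^TH_ks$ with $H_k$ symmetric. A trial step $s_k=s_k^n+s_k^t$ for the radius $\Delta_k$ must satisfy

$$\|s_k^n\|\le\min\{K_1\|C_{\mathcal E}(x_k)\|,\Delta_k\}, \tag{3}$$

$$\|C_{\mathcal E}(x_k)\|^2-\|C_{\mathcal E}(x_k)+J_ks_k^n\|^2\ge K_2\|C_{\mathcal E}(x_k)\|\min\{\|C_{\mathcal E}(x_k)\|,\Delta_k\}, \tag{4}$$

$$J_ks_k^t=0,\qquad \|s_k^t\|\le\Delta_k,\qquad q_k(s_k^n)-q_k(s_k)\ge K_3\,r_k\min\{r_k,\Delta_k\}, \tag{5}$$

where $r_k=\|Z_k^T\nabla q_k(s_k^n)\|$ and $K_1,K_2,K_3>0$ are constants. Its predicted reduction is $pred_k=-q_k(s_k)$.

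The averages start from $Q_0=1$, $D_0=\Phi_0$, $E_0=\theta_0$ and obey

$$Q_{k+1}=\eta_kQ_k+1,\qquad D_{k+1}=\frac{\eta_kQ_kD_k+\Phi_{k+1}}{Q_{k+1}},\qquad E_{k+1}=\frac{\eta_kQ_kE_k+\theta_{k+1}}{Q_{k+1}}. \tag{6}$$

If the switching condition

$$pred_k\ge\kappa_\theta\theta_k^\psi \tag{7}$$

holds, a candidate $x$ is tested by

$$\Phi(x)\le D_k-\eta\,pred_k. \tag{8}$$

Otherwise it is tested by

$$\theta(x)\le(1-\gamma_\theta)E_k\quad\text{or}\quad\Phi(x)\le D_k-\gamma_\Phi\theta_k. \tag{9}$$

The filter $\mathcal F_k$ is a set of forbidden pairs, and $x$ is *acceptable* to it if $(\theta(x),\Phi(x))\notin\mathcal F_k$. Initially $\mathcal F_0=\{(\theta,\Phi):\theta\ge10^4\}$. An augmentation is the update

$$\mathcal F_{k+1}=\mathcal F_k\cup\{(\theta,\Phi):\ \theta\ge(1-\gamma_\theta)E_k,\ \ \Phi\ge D_k-\gamma_\Phi\theta_k\}. \tag{10}$$

In all other iterations $\mathcal F_{k+1}=\mathcal F_k$.

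**Algorithm 1** (Gu and Wang [6])

Given: $x_0$; $\gamma_\theta,\gamma_\Phi,\eta\in(0,1)$; $\kappa_\theta>0$; $\psi\in(0,\frac12)$; $0\le\eta_{\min}\le\eta_{\max}\le1$; $\Delta_0\ge\Delta^{\min}>0$; $\epsilon\ge0$.

1. Stop if $\omega_k\le\epsilon$.
2. Find a trial step satisfying (3)–(5).
3. If $x_k+s_k$ is acceptable to the filter and passes the applicable test, (8) or (9), set $x_{k+1}=x_k+s_k$ and go to Step 5.
4. Reduce $\Delta_k$. If $\Delta_k\ge\Delta^{\min}$, return to Step 2. Otherwise perform a *restoration*: by reducing $\theta$, find $x_{k+1}$ that satisfies (9) and is acceptable to the filter, and go to Step 6.
5. If (7) fails, augment the filter by (10).
6. Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and $\Delta_{k+1}\ge\Delta^{\min}$, apply (6), increase $k$, and return to Step 1.

**Remark 1.** We have resolved three points as the analysis in [6] requires. The step is recomputed when the radius shrinks. Every iteration starts with a radius of at least $\Delta^{\min}$. The values entering (6) are taken at $x_{k+1}$, as in [11] and [6, (22)], although the algorithm in [6] prints $x_k$. The further rules of [6] for the radius play no part in our proofs, and our examples comply with them. We allow $\epsilon=0$ so that limits along infinite runs can be discussed.

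## 3. Global convergence

We consider an infinite run and write $\mathcal R$ for its set of restoration iterations. For $k\notin\mathcal R$, the quantities $s_k$, $\Delta_k$, $r_k$ and $pred_k$ refer to the accepted step. Thus $\mathcal A$ consists of the $k\notin\mathcal R$ for which (7) fails.

**Assumptions G.**

- (G1) Each $c_i$ is bounded and of class $C^1$.
- (G2) The iterates lie in a compact set.
- (G3) The sequences $\{H_k\}$, $\{Z_k\}$ and $\{(Z_k^TZ_k)^{-1}\}$ are bounded.

These are the assumptions of [6], together with the bound on $Z_k$, which is used there without being listed in order to estimate $Z_k^TH_ks_k^n$. It is automatic for orthonormal bases.

**Lemma 1.** *Under Assumptions G there is a constant $C>0$ such that*

$$\omega_k^2\le C\max\{pred_k,\ \kappa_\theta\theta_k^\psi\}\qquad\text{for all }k\notin\mathcal R. \tag{11}$$

*Proof*

The sequences $\theta_k$, $\nabla\Phi(x_k)$, $H_k$ and $Z_k$ are bounded, and $\|s_k^n\|\le K_1\theta_k$ by (3). Hence, for some constant $M\ge\Delta^{\min}$,

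$$q_k(s_k^n)\le M\theta_k,\qquad \omega_k\le r_k+M\theta_k,\qquad r_k\le M .$$

Since $\Delta_k\ge\Delta^{\min}$, we have $\min\{r_k,\Delta_k\}\ge r_k\Delta^{\min}/M$, and (5) gives

$$\frac{K_3\Delta^{\min}}{M}\,r_k^2\le pred_k+M\theta_k .$$

Insert this in $\omega_k^2\le2r_k^2+2M^2\theta_k^2$. As $\theta_k$ is bounded and $\psi<1$, both $\theta_k$ and $\theta_k^2$ are at most a constant times $\theta_k^\psi$, and (11) follows. $\square$

The effect of averaging on the filter is measured by

$$\nu_k=\max\{E_k-\theta_k,\ D_k-\Phi_k,\ 0\}.$$

**Theorem 1.** *Let Assumptions G hold and let $\mathcal A$ be infinite. There are a constant $C'$ and a sequence $d_k\to0$ such that*

$$\omega_k^2\le C'(\nu_k+d_k)^{\psi}\qquad\text{for all }k\in\mathcal A. \tag{12}$$

*In particular, if $\eta_k\to0$, then*

$$\lim_{k\in\mathcal A,\ k\to\infty}\ \|Z_k^T\nabla\Phi(x_k)\|+\|C_{\mathcal E}(x_k)\|_1=0. \tag{13}$$

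*Proof*

Put $d_k=\inf_{j\ge k+2}\|z_j-z_k\|$. Then $d_k\to0$, because for no $\delta>0$ can the bounded sequence $\{z_k\}$ have infinitely many terms at mutual distance at least $\delta$.

Let $k\in\mathcal A$ and $j\ge k+2$. Since $z_j\notin\mathcal F_{j-1}\supseteq\mathcal F_{k+1}$, formula (10) gives

$$\theta_j<(1-\gamma_\theta)\theta_k+\nu_k\quad\text{or}\quad\Phi_j<\Phi_k-\gamma_\Phi\theta_k+\nu_k. \tag{14}$$

In either case $\min\{\gamma_\theta,\gamma_\Phi\}\,\theta_k\le\nu_k+\|z_j-z_k\|$. Taking the infimum over $j$ yields

$$\min\{\gamma_\theta,\gamma_\Phi\}\,\theta_k\le\nu_k+d_k .$$

As (7) fails, Lemma 1 gives $\omega_k^2\le C\kappa_\theta\theta_k^\psi$. This proves (12).

If $\eta_k\to0$, then (6) gives $Q_k\to1$ and $\nu_k\le(1-1/Q_k)\sup_j\|z_j\|\to0$. This proves (13). $\square$

**Theorem 2.** *Let Assumptions G hold and let $\mathcal A$ and $\mathcal R$ be finite. Then $\liminf_k\omega_k=0$. If also $\eta_{\max}<1$, then $\sum_k\omega_k^2<\infty$, and so*

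$$\lim_{k\to\infty}\ \|Z_k^T\nabla\Phi(x_k)\|+\|C_{\mathcal E}(x_k)\|_1=0 .$$

*Proof*

For large $k$ the accepted step satisfies (7) and (8). By (6) and Lemma 1,

$$D_k-D_{k+1}=\frac{D_k-\Phi_{k+1}}{Q_{k+1}}\ge\frac{\eta\,pred_k}{Q_{k+1}}\ge\frac{\eta}{C}\,\frac{\omega_k^2}{Q_{k+1}} .$$

Since $D_k\ge0$, the series $\sum_k\omega_k^2/Q_{k+1}$ converges. Both claims follow, because (6) gives $Q_k\le k+1$ always and $Q_k\le1/(1-\eta_{\max})$ when $\eta_{\max}<1$. $\square$

One rule meets the conditions on the weights in both theorems: take $\eta_{\min}=0$ and $\eta_{\max}<1$, and halve the weight at every augmentation. Weights that do not tend to zero are covered in the following two situations.

**Corollary 1.** *Let Assumptions G hold and let $\mathcal A$ be infinite. Then (13) holds in each of these cases.*

*(i) The weights are arbitrary, and $E_k,D_k$ are replaced by $\theta_k,\Phi_k$ in (10), while (8) and (9) are unchanged.*

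*(ii) Algorithm 1 is unchanged, $0<\eta_k\le\eta_{\max}<1$ for all $k$, and $\theta_k\le E_k$ for all large $k$.*

*Proof*

In case (i), (14) holds with $0$ in place of $\nu_k$, and hence so does (12).

In case (ii), write (6) as $E_{k+1}-\theta_{k+1}=\eta_kQ_k(E_k-E_{k+1})$. So $E_k$ is eventually nonincreasing and has a limit $\bar\theta$. Since $Q_k$ is bounded, also $\theta_k\to\bar\theta$. If $\bar\theta>0$, then for large $k$ the point $x_{k+1}$ violates the first inequality in (9). It therefore satisfies the second, or else (7) and (8) hold. Hence

$$D_k-D_{k+1}\ge(1-\eta_{\max})\min\{\gamma_\Phi\theta_k,\ \eta\kappa_\theta\theta_k^\psi\},$$

which is incompatible with $D_k\ge0$. Thus $\theta_k\to0$, and Lemma 1 gives (13). $\square$

The filter update in (i) is that of Wächter and Biegler [10]. Theorem 2 remains valid with it, since its proof does not use (10). In (ii), $E_k$ acts like the decreasing bound of a funnel method [8].

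## 4. Counterexamples

In each example $x=(t,u)\in\mathbb R^2$, $\mathcal E=\{1\}$ and $\mathcal I=\{2\}$. The function $c_1$ depends only on $t$ and has a positive derivative, and $Z_k=(0,1)^T$. Functions given on intervals are extended to smooth bounded functions, so Assumptions G hold. Every iteration starts with the same radius $\Delta_0$.

**Example 1: (A) fails for every choice of weights with $\eta_{\min}>0$.**

Put $w=\eta_{\min}/2$, fix $0<a<(1-\gamma_\theta)w$, and let $\epsilon<a$. Choose $c_1$ with $c_1(\frac12)=0$ and with the values and slopes in Table 1. This is possible because the values increase and the slopes are positive. Let $c_2=\sqrt{2/w}$ for $t\le\frac14$ and $c_2=-1$ for $t\ge\frac12$. Then $(\frac12,0)$ solves (1).

Table 1: Data for Example 1

| $t$ | $c_1$ | $c_1'$ | $t-c_1/c_1'$ | $(\theta,\Phi)$ |
|---|---|---|---|---|
| $-1$ | $-1$ | $1/2$ | $1$ | $(1,\,1/w)$ |
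| $0$ | $-a$ | $a$ | $1$ | $(a,\,1/w)$ |
| $1$ | $1$ | $1$ | $0$ | $(1,\,0)$ |

Take $x_0=(-1,0)$, $H_k=I$, $\Delta_0\ge2$, the Newton step $s_k^n=(-c_1/c_1',0)$, and $s_k^t=0$. At the three tabulated points $\nabla\Phi=0$. Hence $r_k=0$, and (3)–(5) hold with $K_1=1/a$ and $K_2=K_3=1$. Moreover $pred_k<0$, so (7) fails.

We show that every step is accepted, so that $t_k$ runs through $-1,1,0,1,0,\dots$ Along this sequence,

$$\{\theta_k\}=1,\,1,\,a,\,1,\,a,\dots,\qquad\{\Phi_k\}=1/w,\,0,\,1/w,\,0,\dots$$

In each list, every occurrence of the smaller value directly follows one of the larger value. By (6), the weight of term $j-1$ in an average is $\eta_{j-1}$ times the weight of term $j$. So the larger value carries a fraction of at least $\eta_{\min}/(1+\eta_{\min})\ge w$ of the total weight. Thus $E_k\ge w$ and $D_k\ge1$, and

$$(1-\gamma_\theta)E_k>a,\qquad D_k-\gamma_\Phi\theta_k>0\qquad\text{for all }k.$$

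The pairs $(a,1/w)$ and $(1,0)$ therefore always satisfy (9) and never belong to the filter. By induction, every step is accepted and every iteration lies in $\mathcal A$. Yet $\omega_k\ge a$ for all $k$.

For the experimental parameters of [6], where $\eta_{\min}=\frac14$, $\gamma_\theta=\frac12$ and $\epsilon=10^{-6}$, one may take $a=\frac1{20}$. The example does not depend on Remark 1. No step is rejected, and the printed indexing of (6) merely repeats the first term of each list.

**Example 2: (B) fails if $\mathcal R$ may be infinite.**

Let $c_1=t$ for $|t|\le1$ and $c_2=1-u+u^2/\Delta^{\min}$ for $|u|\le\Delta_0$. Take $H_k=0$, $\epsilon<1$ and arbitrary weights. Fix $0<\beta<1-\gamma_\theta$ and $0<t_0\le\min\{1,\Delta^{\min}\}$ with $\kappa_\theta t_0^\psi\le\Delta^{\min}$. We show that $x_k=(t_k,0)$, with $t_k=\beta^kt_0$, is a run of the algorithm.

At these points $\Phi_k=D_k=\frac12$ and $\nabla\Phi(x_k)=(0,-1)^T$. For any radius $\Delta\in[\Delta^{\min},\Delta_0]$, the steps $s_k^n=(-t_k,0)$ and $s_k^t=(0,\Delta)$ satisfy (3)–(5) with all constants equal to $1$. Since $pred_k=\Delta$, condition (7) holds. But $c_2(x_k+s_k)\ge1$, so (8) fails.

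Every iteration thus ends in restoration, which may return $x_{k+1}$ because $t_{k+1}<(1-\gamma_\theta)E_j$ for all $j\le k$. Hence $\mathcal A=\emptyset$, while $\omega_k>1$ for all $k$.

The same inequality shows that the run is still possible if restorations also augment the filter by (10). Under that reading it refutes (A), even when all $\eta_k=0$.

**Example 3: (B) fails for $\eta_k\equiv1$, even without restoration.**

Take $\eta=\frac14$, $\epsilon=0$, $H_k=0$ and $\Delta_0=N+1$, where $N\ge3$ is large. Let $c_1=t$ near $0$. Choose a positive function $c_2$ of $u$ such that

$$\Phi=4+u^2\ \text{ on }[-N,1],\qquad\Phi=1+(u-3)^2\ \text{ on }[2,4].$$

Let $x_k=(0,u_k)$ with $u_0=-N$ and $u_k=(-1)^{k+1}k^{-1/3}$, except that

$$u_m=2,\qquad u_{m+1}=3+1/m\qquad\text{for }m=3,9,27,\dots$$

Each step $u_{k+1}-u_k$ has the sign opposite to $\Phi'(u_k)\ne0$, and its length lies between $\frac12|\Phi'(u_k)|$ and $\Delta_0$. So (3)–(5) hold with $s_k^n=0$ and $K_3=\frac12$. Since $\theta_k=0$, condition (7) holds and all the points are acceptable to $\mathcal F_0$.

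It remains to check (8). For $k=0$ it reads $5+\frac12N(N+1)\le4+N^2$, which is true. For $k\ge1$ there are three cases.

- If $k=m-1$ or $k=m$, then $\Phi_{k+1}\le2$ and $pred_k\le6$.
- If $k=m+1$, then $\Phi_{k+1}\le4+k^{-2/3}$ and $pred_k\le8/m\le12/k$.
- Otherwise, $\Phi_{k+1}\le4+k^{-2/3}$ and $pred_k\le4k^{-2/3}$.

In every case,

$$(k+1)\left(\Phi_{k+1}+\tfrac14pred_k-4\right)\le(k+1)\left(2k^{-2/3}+3/k\right)\le2k^{1/3}+8 .$$

Now $D_k$ is the mean of $\Phi_0,\dots,\Phi_k$. At most $2\log_3k$ of the indices $1\le j\le k$ are exceptional, and each of them has $\Phi_j-4\ge j^{-2/3}-4$. Hence

$$(k+1)(D_k-4)\ge N^2+3k^{1/3}-3-8\log_3k .$$

For large $N$ this exceeds $2k^{1/3}+8$ for all $k\ge1$, so (8) holds. Thus $\mathcal A=\mathcal R=\emptyset$, but $\omega_m=2$ for $m=3,9,27,\dots$
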